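# A tangent line proof of the link between density ratio and class-probability estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon & Ong (2016) showed that the regret of a strictly proper composite loss is an expected Bregman divergence between the true and estimated density ratios. Existing proofs start from a representation theorem for proper losses, and transport it from probabilities to ratios by a calculation. We give a proof that needs neither step. As a function of the true ratio, the reweighted pointwise regret is the Bregman generator plus an affine term. It is also nonnegative, and vanishes at the estimate. These facts force it to equal the Bregman divergence. The argument uses neither second derivatives nor strict properness. It also determines exactly when the identity holds for estimates equal to zero.

## 1. Density ratios from classifiers

Density ratio estimation (DRE) asks for the function $r = p/q$, when the densities $p$ and $q$ are seen only through samples. A common approach is class-probability estimation (CPE): label each sample by its source, fit an estimate $\hat\eta$ of the probability that an instance came from $p$, and report the odds $\hat r = \hat\eta/(1-\hat\eta)$. The main theorem of Menon & Ong (2016, Proposition 3) justifies this. For balanced classes, and a strictly proper composite loss with twice differentiable negative Bayes risk $f$, it says that

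$$\text{CPE regret} = \tfrac12\cdot \mathbb{E}_{\mathsf X\sim Q}\left[B_{f^\circledast}(r(\mathsf X),\hat r(\mathsf X))\right],$$

where $B_{f^\circledast}$ is the Bregman divergence generated by

$$f^\circledast(z) \doteq (1+z)\cdot f\left(\frac{z}{1+z}\right), \qquad z\in[0,\infty). \tag{1}$$

The original proof quotes the fact that the pointwise regret is $B_f(\eta,\hat\eta)$. It then converts $B_f$ to $B_{f^\circledast}$ by a substitution in an integral of $f''$. Nock et al. (2016) generalised the conversion to their scaled Bregman theorem. Yu et al. (2021) gave a simplified proof, for any number of classes, through a multivariate form of the conversion. Both need only one derivative, and both keep the two stages. More recently, Zellinger (2025) proved a converse to the theorem, and Hines & Miles (2025) used the correspondence between the two divergences in causal inference.

This paper proves the theorem directly from the definition of a proper loss (Lemma 1, Proposition 2). The key fact is that a derivative vanishes at an interior minimum. The divergence $B_f$ never appears, and we never calculate the derivative of $f^\circledast$. We compare the proofs in §3.3. In §4 we show that a continuity condition at $\hat r=0$, implicit in the original proof, is necessary.

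The underlying geometry is classical. Savage (1971) described proper losses by supporting lines; see also Gneiting & Raftery (2007). McCarthy (1956) and Hendrickson & Buehler (1971) described proper scores as subgradients of a homogeneous function of *unnormalised* probabilities; see Ovcharov (2015a, Theorem 2.6). Lemma 1 is their idea, restricted to vectors $(z,1)$ and proved from scratch. Among proofs of the theorem, the closest is Appendix B of Menon & Ong (2016), which reaches the same tangent line by calculating from Savage's representation. Our contribution is the observation that running the supporting line argument in the ratio variable proves the theorem outright. We have not found this proof in the DRE literature.

## 2. Background and notation

Our notation mostly follows Menon & Ong (2016). All functions are measurable.

### 2.1. Distributions over binary labels

Let $\mathcal D=(P,Q,1/2)$ be the law of $(\mathsf X,\mathsf Y)\in\mathcal X\times\{\pm1\}$, where the labels are equally likely, and $\mathsf X$ has law $P$ given $\mathsf Y=1$ and law $Q$ given $\mathsf Y=-1$. Write $M$ for the law of $\mathsf X$, and $\eta(x)=\mathbb P(\mathsf Y=1\mid \mathsf X=x)$. As usual in DRE, the ratio $r=p/q$ of the densities is finite, i.e. $P\ll Q$. Bayes' rule and $M=(P+Q)/2$ give

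$$\eta=\frac{r}{1+r} \quad\text{and}\quad dM=\frac{1+r}{2}\,dQ. \tag{2}$$

### 2.2. Proper losses and regret

Given a loss $\ell\colon\{\pm1\}\times\mathbb R\to\mathbb R$ and an invertible link $\Psi$ on $[0,1]$, put $\lambda_y(t)\doteq\ell(y,\Psi(t))$. Predicting $t$ when the true probability is $u$ has expected loss

$$L(u,t)\doteq u\cdot\lambda_1(t)+(1-u)\cdot\lambda_{-1}(t).$$

The loss is *proper composite* if $L(u,\cdot)$ is minimised at $u$ for every $u$, and *strictly* so if the minimiser is unique (Reid & Williamson, 2010). Its *negative Bayes risk* is $f(u)\doteq -L(u,u)$. Its *pointwise regret* is

$$\Delta(u,t)\doteq L(u,t)-L(u,u)=f(u)+u\cdot\lambda_1(t)+(1-u)\cdot\lambda_{-1}(t). \tag{3}$$

Thus $\Delta(t,t)=0$, and properness means that $\Delta\ge0$.

A scorer $s\colon\mathcal X\to\mathbb R$ gives the estimates $\hat\eta\doteq\Psi^{-1}\circ s$ and $\hat r\doteq\hat\eta/(1-\hat\eta)$. Its *regret* is

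$$\operatorname{reg}(s;\mathcal D,\ell)\doteq \mathbb E\left[\ell(\mathsf Y,s(\mathsf X))\right]-\mathbb E\left[\ell(\mathsf Y,\Psi(\eta(\mathsf X)))\right]=\mathbb E_{\mathsf X\sim M}\left[\Delta(\eta(\mathsf X),\hat\eta(\mathsf X))\right], \tag{4}$$

where the last step conditions on $\mathsf X$. Like the original statement, we presuppose that these objects are defined: $s$ takes values in the range of $\Psi$, $\hat\eta<1$, and the difference of risks exists in $[0,\infty]$.

Some losses, such as the logistic, are infinite at an endpoint. To cover them, we allow $\lambda_1(0)=+\infty$ provided $\hat\eta>0$, and read $0\cdot\infty$ as $0$. Values at the endpoint $1$ are never used.

### 2.3. Bregman divergences

For $g\colon[0,\infty)\to\mathbb R$ differentiable at $\rho$, let

$$B_g(z,\rho)\doteq g(z)-g(\rho)-g'(\rho)\cdot(z-\rho),$$

with a one-sided derivative if $\rho=0$. This is linear in $g$, and is zero for affine $g$. So adding an affine function to $g$ leaves $B_g$ unchanged.

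## 3. A tangent line view of regret

By Equations 2 and 4, the quantity to be averaged over $Q$ is $(1+r)\cdot\Delta(r/(1+r),\hat\eta)$. We study it as a function of $r$.

### 3.1. A pointwise identity

**Lemma 1.** *Let $\ell$ be proper composite, with $f$ differentiable on $(0,1)$. Let $t\in(0,1)$ and $\rho=t/(1-t)$. Then*

$$(\forall z\in[0,\infty))\quad (1+z)\cdot\Delta\left(\frac z{1+z},t\right)=B_{f^\circledast}(z,\rho).$$

*The same holds for $t=0$ if $\lambda_1$ is finite and continuous at $0$.*

*Proof.* Call the left hand side $h(z)$. By Equations 1 and 3,

$$h(z)=f^\circledast(z)+z\cdot\lambda_1(t)+\lambda_{-1}(t), \tag{5}$$

so $h$ is $f^\circledast$ plus an affine function. By properness, $h\ge0=h(\rho)$. For $t>0$, this is an interior minimum of a differentiable function, so $h'(\rho)=0$. Therefore

$$B_{f^\circledast}(z,\rho)=B_h(z,\rho)=h(z).$$

For $t=0$, only $h'(0)=0$ needs checking. Put $u=z/(1+z)$. Properness gives $\lambda_{-1}(0)\le\lambda_{-1}(u)$, so

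$$0\le \frac{h(z)}z=\frac{\Delta(u,0)}u\le\lambda_1(0)-\lambda_1(u)\to0 \quad\text{as } z\downarrow0. \qquad\square$$

*Remark 1.* Geometrically, properness says that the line $z\mapsto-z\cdot\lambda_1(t)-\lambda_{-1}(t)$ lies below $f^\circledast$ and touches it at $\rho$. It is therefore the tangent, and the gap above the tangent is the Bregman divergence.

### 3.2. Regret as a divergence between ratios

Averaging Lemma 1 gives the theorem.

**Proposition 2** (Menon & Ong, 2016, Proposition 3)**.** *Let $\ell$ be proper composite, with $f$ differentiable on $(0,1)$. Let $\mathcal D=(P,Q,1/2)$, and let $s$ be a scorer. If $\hat\eta$ takes the value $0$, suppose that $\lambda_1$ is continuous at $0$. Then*

$$\operatorname{reg}(s;\mathcal D,\ell)=\tfrac12\cdot\mathbb E_{\mathsf X\sim Q}\left[B_{f^\circledast}(r(\mathsf X),\hat r(\mathsf X))\right].$$

*Proof.* By Equations 2 and 4,

$$\operatorname{reg}(s;\mathcal D,\ell)=\tfrac12\cdot\mathbb E_{\mathsf X\sim Q}\left[(1+r(\mathsf X))\cdot\Delta\left(\frac{r(\mathsf X)}{1+r(\mathsf X)},\hat\eta(\mathsf X)\right)\right]. \tag{6}$$

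Apply Lemma 1 with $z=r(\mathsf X)$ and $t=\hat\eta(\mathsf X)$. $\square$

*Remark 2.* Convexity of the generator was not used, but it follows at once. On $(0,\infty)$, $f^\circledast$ is the maximum of the lines in Remark 1, and $f^\circledast(0)$ lies on or above all of them. If $\ell$ is strictly proper, each line touches only once, and the convexity is strict.

*Remark 3.* The condition at $0$ holds whenever $\ell$ and $\Psi$ are continuous. Without it the original statement can fail. Under the original hypotheses alone, §4 gives the exact formula.

*Remark 4.* Appendix A shows that the same proof handles unequal class priors and more than two classes.

### 3.3. Comparison with earlier proofs

The shortest earlier route that we know of (Nock et al., 2016; Yu et al., 2021), specialised to two classes and made self-contained, has three steps.

1. Prove $\Delta=B_f$ by a supporting line argument on $[0,1]$.
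2. Prove the conversion identity
$$(1+z)\cdot B_f\left(\frac z{1+z},\frac\rho{1+\rho}\right)=B_{f^\circledast}(z,\rho), \tag{7}$$
for example by differentiating Equation 1, expanding both sides, and matching terms.
3. Change the measure from $M$ to $Q$.

Lemma 1 is the argument of step 1 in a different variable, and takes no more work. Proposition 2 is step 3. Step 2, which is the central lemma of the earlier proofs, is gone. Table 1 summarises the dependencies.

| Proof | Results quoted about proper losses | Passage from $f$ to $f^\circledast$ |
|---|---|---|
| Menon & Ong (2016, §5) | $\Delta=B_f$ | Integral form of $B_f$, substitution, formula for $(f^\circledast)''$ |
| Menon & Ong (2016, Appendix B) | Savage's representation; Bayes risk as an $f$-divergence | Formula for $(f^\circledast)'$, matched to both partial losses |
| Nock et al. (2016) | $\Delta=B_f$ | Scaled Bregman theorem |
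| Yu et al. (2021) | $\Delta=B_f$ | Multivariate form of Equation 7 |
| This paper | None | Multiply Equation 3 by $1+z$ |

Table 1: Ingredients of each proof, apart from the change of measure common to all.

The argument also explains Equation 7, which is Lemma 2 of Menon & Ong (2016). As a function of $z$, its left hand side is $f^\circledast$ plus an affine function. It has value and derivative zero at $\rho$, because $B_f(\cdot,t)$ has value and derivative zero at $t$. As in Lemma 1, it must then equal $B_{f^\circledast}(\cdot,\rho)$.

## 4. Estimates equal to zero

At an endpoint, a supporting line need not be the tangent. This non-uniqueness is well known for scoring rules (Ovcharov, 2015b, Proposition 2.4). We now compute its effect on the theorem.

**Proposition 3.** *Let $\ell$ be proper composite, with $\lambda$ real-valued and $f$ twice differentiable on $[0,1]$. Then $J\doteq\lambda_1(0)-\lim_{t\downarrow0}\lambda_1(t)$ exists and is finite. For every $\mathcal D=(P,Q,1/2)$ and scorer $s$,*

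$$\operatorname{reg}(s;\mathcal D,\ell)=\tfrac12\cdot\mathbb E_{\mathsf X\sim Q}\left[B_{f^\circledast}(r(\mathsf X),\hat r(\mathsf X))\right]+\tfrac J2\cdot P(\hat r=0).$$

*Proof.* For $t\in(0,1)$, Equation 5 turns $h'(\rho)=0$ into $(f^\circledast)'(\rho)=-\lambda_1(t)$. Since $f$ is twice differentiable, $(f^\circledast)'$ is continuous at $0$. Hence $\lambda_1(t)\to-(f^\circledast)'(0)$ as $t\downarrow0$.

For $t=0$, Equation 5 now gives $h'(0)=J$. As $h(0)=0$, we get $h(z)=B_{f^\circledast}(z,0)+J\cdot z$. In Equation 6, use this where $\hat r=0$, and Lemma 1 elsewhere. The extra term is $\frac J2\int_{\{\hat r=0\}}r\,dQ=\frac J2\cdot P(\hat r=0)$. $\square$

*Remark 5.* The extra term can be nonzero. Take the identity link, and the square loss with an added penalty for predicting exactly zero:

$$\lambda_{-1}(t)=t^2 \quad\text{and}\quad \lambda_1(t)=(1-t)^2+[\![t=0]\!].$$

Then $f(u)=-u(1-u)$ is smooth, and $\Delta(u,t)=(u-t)^2+u\cdot[\![t=0]\!]$, so the loss is strictly proper. For $P=Q$ and $s\equiv0$, the regret is $3/4$, whereas $\frac12 B_{f^\circledast}(1,0)=1/4$. The formula $\Delta=B_f$, from which the original proof starts, also fails here. That proof therefore excludes such jumps implicitly.

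## 5. Conclusion

The link between CPE regret and Bregman divergences of density ratios follows from one application of the first-order condition for a minimum, made in the ratio variable. No representation theorem or identity between divergences is required. The proof works under weaker hypotheses than the original, and covers every case in which the original identity is true.

# Supplementary material

## A. Proposition 2 for general priors and several classes

The following extension is due to Nock et al. (2016) and Yu et al. (2021, Theorem 2). We reprove it by the argument of §3.

Consider $k$ classes with priors $\pi_i>0$ and class-conditionals $P_i\ll P_k$. Let $r=(dP_i/dP_k)_{i<k}$. Let $\lambda$ be a proper loss on the probability simplex, finite on its relative interior, with finite negative Bayes risk $f(u)=-\sum_iu_i\lambda_i(u)$. Properness means that

$$\Delta(u,t)\doteq f(u)+\sum_iu_i\lambda_i(t)\ge0.$$

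For $z\in[0,\infty)^{k-1}$, set $z_k=1$ and define

$$m(z)\doteq\sum_{i=1}^k\pi_iz_i,\qquad u(z)\doteq\left(\frac{\pi_iz_i}{m(z)}\right)_{i\le k},\qquad f_\pi(z)\doteq m(z)\cdot f(u(z)).$$

Bregman divergences are defined as before, with gradients in place of derivatives.

**Proposition 4.** *Suppose that $f$ is differentiable on the relative interior of the simplex, and that $\hat\eta$ takes values there. Put $\hat r_i=\pi_k\hat\eta_i/(\pi_i\hat\eta_k)$ for $i<k$. Then the regret of $\hat\eta$ is*

$$\mathbb E_{\mathsf X\sim M}\left[\Delta(\eta(\mathsf X),\hat\eta(\mathsf X))\right]=\mathbb E_{\mathsf X\sim P_k}\left[B_{f_\pi}(r(\mathsf X),\hat r(\mathsf X))\right].$$

*Proof.* Fix $x$, and write $t=\hat\eta(x)$ and $\rho=\hat r(x)$, so that $u(\rho)=t$. The function

$$h(z)\doteq m(z)\cdot\Delta(u(z),t)=f_\pi(z)+\sum_{i=1}^k\pi_iz_i\lambda_i(t)$$

is $f_\pi$ plus an affine function. It is nonnegative and vanishes at the interior point $\rho$, so $\nabla h(\rho)=0$. Hence $B_{f_\pi}(z,\rho)=B_h(z,\rho)=h(z)$. Set $z=r(x)$ and integrate over $P_k$, using $\eta=u(r)$ and $dM=m(r)\,dP_k$. $\square$

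For two balanced classes, $f_\pi=f^\circledast/2$, which accounts for the factor $1/2$ in Proposition 2.
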